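# Virtual Points in Constrained Gaussian Process Regression: Nearly Parametric Rates on Plateaus, and Their Exact Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained Gaussian process (CGP) imposes an inequality on a derivative through probit factors at $m$ virtual points. We determine how its posterior risk depends on $m$. For monotone regression with a half-integer Matérn prior, the constraints speed up contraction polynomially inside every interval on which the truth is constant. The squared error there falls to $(\log n)/n$ as $m$ grows. After a further polylogarithmic increase in $m$, it is polynomially larger than with no constraints. We also find the exact worst-case risk for Matérn priors in any dimension and derivative constraints of any order. Sharp constraints preserve the minimax rate if and only if $m$ is at most of the order of the effective dimension of the unconstrained posterior.

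## 1. The Idea

To make a Gaussian process $g\sim\Pi$ respect an inequality $Dg\ge0$, one chooses virtual points $z_1,\dots,z_m$ and a softness $\nu\ge0$, and multiplies the prior by
$$
f(\mathcal C\mid g)=\prod_{j=1}^m\Phi\{Dg(z_j)/\nu\},\qquad \Phi(x/0)=1\{x>0\}. \tag{1}
$$
This construction is due to Riihimäki & Vehtari (2010). Versions of it appear in Da Veiga & Marrel (2012), Wang & Berger (2016) and Agrell (2019); see Swiler et al. (2020) for a survey.

Liu (2019) proposed that such a CGP keeps the contraction rate of the Gaussian process and has a more efficient model space. His theorem is phrased through a small-ball probability of the constrained process, which is not evaluated. We determine when the rate is kept, and show that it can really be improved.

For a Matérn-3/2 prior on $[0,1]$, with $Dg=g'$ and $\nu=0$, our theorems give the following exact orders for the posterior mean squared error.

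| Number of virtual points | Inside a plateau of the truth | Worst case on $[0,1]$ |
|---|---|---|
| $m\le n^{1/4}$ | $n^{-3/4}$ | $n^{-3/4}$ |
| $n^{1/4}\le m\le c\,n^{1/2}/\log n$ | $m^{-1}n^{-1/2}$ | $m/n$ |
| $m\ge Cn^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The mechanism is as follows. Each virtual point pushes the derivative upward. On a plateau the data keep the average derivative near zero, so the path must descend between virtual points. This tension makes the path stiffer than the prior does, and lowers its variance. A uniform push on $g'$ integrates to a boundary term, so the resulting bias stays near the ends of the plateau. The gain is lost when these boundary layers fill the plateau.

### 1.1 Prior and Notation

Let $\Omega=[0,1]^d$, with $L^2$ norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The prior $\Pi$ is a centred Gaussian process. Its reproducing kernel Hilbert space $H$ is the Sobolev space of order $r=\alpha+d/2$, with an equivalent norm. The Matérn process of smoothness $\alpha$ is the main example.

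We take $D=\partial^k/\partial x_1^k$ with $1\le k<\alpha$, and write $s=\alpha-k$. The virtual points are the centres of the $m$ cells of a regular grid of side $\eta=m^{-1/d}$.

The function $M=\phi/\Phi$ is the inverse Mills ratio. It is positive, decreasing and convex (Sampford, 1953). Constants in $\lesssim$ and $\asymp$ never depend on $n$, $m$ or $\nu$, and $n$ is large.

## 2. Regression

We observe regression in its white noise form,
$$
dY=g^*\,dx+n^{-1/2}\,dW .
$$
Write $E_{\rm post}$ for expectation under the CGP posterior and $\mathbb E$ for expectation over the data. The risk on a set $J$ is
$$
R_J(g^*)=\mathbb E\,E_{\rm post}\int_J(g-g^*)^2,\qquad R=R_\Omega .
$$

Without constraints the posterior is Gaussian, with Cameron–Martin norm $\|\psi\|_n^2=\|\psi\|_H^2+n\|\psi\|^2$. Let $\varepsilon_j$ be independent standard normal variables and put $U_j=Dg(z_j)+\nu\varepsilon_j$. The CGP posterior is the Gaussian posterior conditioned on $U_1>0,\dots,U_m>0$.

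Let $\hat g=E_{\rm post}\,g$ and $u_j=E_{\rm post}U_j$. Let $\lambda_j\ge0$ be the posterior density of $U_j$ at $0+$, which measures the push exerted by the $j$th virtual point.

**Lemma 1 (The posterior mean).**

(a) *For every $\psi\in H$,*
$$
\langle\hat g,\psi\rangle_n=n\int\psi\,dY+\sum_j\lambda_jD\psi(z_j),\qquad u_j=D\hat g(z_j)+\nu^2\lambda_j .
$$

(b) $\lambda_ju_j\le1$.

(c) *If $\|\psi\|_n=1$ and $D\psi(z_j)>0$, then $\sum_i\lambda_i|D\psi(z_i)|\ge M\{1+u_j/D\psi(z_j)\}$. If $\nu>0$, then $\nu\lambda_j\ge M(1+u_j/\nu)$.*

*Proof.* See Section A.1.

Part (a) is the truncated normal moment formula of Tallis (1961). Part (c) says that a constraint with little slack must push, and it drives our lower bounds. For upper bounds we use the next lemma.

**Lemma 2 (Risk and prior mass).** *Let $\pi$ be a measure of mass at most one, with a log-concave density relative to a Gaussian measure on $L^2(J)$. Let $\mu$ be its posterior given the data on $J$. With norms taken on $J$, put*
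$$
F=-\log\int e^{-n\|g-g^*\|^2/2}\,d\pi,\qquad L=n\int\|g-g^*\|^2\,d\mu .
$$
*Then $\mathbb E\,e^{(L-12F)/8}\le1$. In particular, $\mathbb EL\le12F$.*

*Proof.* See Section A.2.

## 3. Posterior Concentration

### 3.1 Feasibility Condition

**Definition 1 (Feasible truth, plateau).** A function $g^*\in C^\alpha(\Omega)$ is *feasible* if $Dg^*\ge0$. The class $\mathcal G$ consists of the feasible functions in a fixed centred ball of $C^\alpha(\Omega)$. When $d=1$, a *plateau* of $g^*$ is an open interval on which it is constant.

The constraint may be active on any set. Two critical numbers of virtual points will appear:
$$
N_0=n^{d/(2\alpha+d)},\qquad N_1=n^{d/(2s+d)}\gg N_0 .
$$
The minimax risk over $\mathcal G$ is of order $N_0/n$. This is also the usual rate of the unconstrained Matérn posterior (van der Vaart & van Zanten, 2011).

### 3.2 Posterior Concentration in the Worst Case

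**Theorem 1 (The cost of virtual points).** *Put*
$$
\Delta=\min\Big\{m,\ N_1+n\nu^2\log\Big(e+\frac m{n\nu^2}\Big)\Big\},
$$
*where the logarithmic term is zero if $\nu=0$. For all $m$ and $\nu$,*
$$
\sup_{g^*\in\mathcal G}R(g^*)\lesssim\frac{N_0+\Delta}{n}.
$$
*The reverse inequality holds whenever $\nu\le1$ and $\max(m,N_0)\ge n\nu^{2\alpha/s}$.*

*Proof.* See Sections C.1 and C.2.

The last condition holds for every $m$ if $\nu\le n^{-s/(2\alpha+d)}$, that is, if the softness is below the minimax error for estimating $Dg^*$. In this range each virtual point costs one degree of freedom until saturation, and the CGP is minimax if and only if $m\lesssim N_0$.

The condition also holds for $m\asymp n$, $m\ge n$ and $\nu=1$. This corresponds to one unit-scale probit factor per input, as in Liu (2019). The proof shows that the risk then stays bounded away from zero at $g^*=0$, although this truth satisfies his $\epsilon$-feasibility condition.

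### 3.3 Posterior Concentration on a Plateau

Our main result shows what the same virtual points gain.

**Theorem 2 (Nearly parametric contraction and its breakdown).** *Let $d=k=1$, let $\Pi$ be a Matérn process with $\alpha\in\{3/2,5/2,\dots\}$, and let $\nu=c_0m^{-(\alpha-1)}$ for a fixed $c_0\ge0$. Let $g^*$ be any feasible function, and let $J$ be a nondegenerate compact interval inside a plateau of $g^*$. There are constants $c_1,C_1>0$ such that*
$$
R_J(g^*)\asymp
\begin{cases}
n^{-2\alpha/(2\alpha+1)}, & m\le n^{1/(2\alpha+1)},\\[2pt]
n^{-1/2}\,m^{-(\alpha-1/2)}, & n^{1/(2\alpha+1)}\le m\le c_1(n/\log^2n)^{1/(2\alpha-1)},\\[2pt]
n^{-(2\alpha-2)/(2\alpha-1)}, & m\ge C_1n^{1/(2\alpha-1)}.
\end{cases}
$$
*At the upper end of the middle range, $R_J(g^*)\asymp(\log n)/n$.*

*Proof.* See Sections C.3 and C.4.

The first line is the risk of the unconstrained posterior. In the second, a stationary prior on a uniform grid adapts to a plateau without being told its location or height. The third line is polynomially worse than the first. Yet it begins only a factor of order $(\log n)^{2/(2\alpha-1)}$ after the second ends. By Theorem 1, a gain in rate on plateaus always comes with a loss of the worst-case minimax rate.

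Fast rates on flat pieces are classical for isotonic least squares (Zhang, 2002). Lin & Dunson (2014) and Chakraborty & Ghosal (2021) obtain Bayesian rates by projecting onto monotone functions, which is a different procedure from (1). Jensen (2026) proves convergence of spectral approximations to conditioned posteriors.

The closest work is that of Zhou et al. (2020). They show that truncated normal priors shift mass away from the boundary and bias fits in flat regions. We know of no earlier contraction rates for (1) as $m$ grows, and of no earlier proof that it can improve the rate.

Our results concern Gaussian white noise only. Theorem 1 gives just an upper bound for the very soft constraints with $N_0<m<n\nu^{2\alpha/s}$. Theorem 2 does not determine the risk in the polylogarithmic window between its last two ranges.

## Appendix A. Derivation

We use two standard facts freely (Brascamp & Lieb, 1976). Marginals of log-concave functions are log-concave. Reweighting a Gaussian measure by a log-concave function does not increase the variance of a linear functional.

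### A.1 Derivation of Lemma 1

(a) Under the Gaussian posterior, $U$ is a nondegenerate normal vector. Integrating the gradient of its density over the orthant gives $E(U\mid U>0)=EU+{\rm cov}(U)\lambda$. By regression on $U$, the conditioning adds $\sum_j\lambda_j{\rm cov}(X,U_j)$ to the mean of any jointly normal $X$. Take $X=g$ and $X=\varepsilon_j$.

(b) The posterior law of $U_j$ is log-concave on $(0,\infty)$. Its hazard rate is therefore at least $\lambda_j$ everywhere.

(c) Under the Gaussian posterior write $g=g^\perp+\xi\psi$, where $\xi\sim N(b,1)$ is independent of $(g^\perp,\varepsilon)$. Under the CGP posterior, given $(g^\perp,\varepsilon)$, the variable $\xi$ is truncated to an interval $(a,a')$ with $a$ finite. Let $p$ be its density and $t$ the mean of $\xi-a$. Then
$$
t=b-a+p(a)-p(a'),\qquad p(a)\ge M(b-a).
$$
If $p(a')\le1$, then $b-a\le1+t$. Otherwise $p(a')>1>M(1+t)$. In both cases $p(a)+p(a')\ge M(1+t)$.

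If $\xi-a<\delta$, then $U_i<\delta D\psi(z_i)$ for some $i$ with $D\psi(z_i)>0$. The analogous statement holds at $a'$ for the indices with $D\psi(z_i)<0$. Dividing by $\delta$ and using Fatou's lemma gives
$$
E_{\rm post}\{p(a)+p(a')\}\le\sum_i\lambda_i|D\psi(z_i)|.
$$
Also $U_j\ge D\psi(z_j)(\xi-a)$, so $E_{\rm post}\,t\le u_j/D\psi(z_j)$. Jensen's inequality gives the first claim. For the second, use $\varepsilon_j$ in place of $\xi$. ∎

We record a consequence. Let $\Xi=\sup\{\sqrt n\,W(\psi):\|\psi\|_n\le1\}$. The covariance eigenvalues of $\Pi$ satisfy $\gamma_i\asymp i^{-2r/d}$, so $\mathbb E\,\Xi^2=\sum_in\gamma_i/(1+n\gamma_i)\lesssim N_0$. For $f\in H$, apply (a) and (b) with $\psi=\hat g-f$:
$$
\|\hat g-f\|_n^2+\nu^2|\lambda|^2+\sum_j\lambda_jDf(z_j)\le m+(\Xi+\|f\|_H)\|\hat g-f\|_n+n\langle g^*-f,\hat g-f\rangle. \tag{A1}
$$
If $Df(z_j)\ge0$ for all $j$, it follows that
$$
\mathbb E\big(\|\hat g-f\|_n^2+\nu^2|\lambda|^2\big)\lesssim m+N_0+\|f\|_H^2+n\|f-g^*\|^2. \tag{A2}
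$$

### A.2 Derivation of Lemma 2

Let $d\mu_0=e^{F-n\|g-g^*\|^2/2}d\pi$, and let $v$ be the mean of $g-g^*$ under $\mu_0$. Since ${\rm KL}(\mu_0\,\|\,\pi)\ge0$,
$$
n\|v\|^2\le n\int\|g-g^*\|^2d\mu_0\le2F.
$$
Put $Z=\int\exp\{\sqrt n\,W(g-g^*)-n\|g-g^*\|^2/2\}\,d\pi$. Then $\mathbb EZ\le1$, and
$$
{\rm KL}(\mu_0\,\|\,\mu)=F+\log Z-\sqrt n\,W(v).
$$

Every finite-dimensional orthogonal projection of $\mu$ is $n$-strongly log-concave. Talagrand's inequality (Otto & Villani, 2000) bounds its squared quadratic Wasserstein distance from the same projection of $\mu_0$ by $(2/n){\rm KL}(\mu_0\,\|\,\mu)$. Letting the dimension grow gives $L\le4F+4\,{\rm KL}(\mu_0\,\|\,\mu)$. Thus
$$
e^{(L-12F)/8}\le Z^{1/2}\exp[\{-\sqrt n\,W(v)-F\}/2].
$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 A Small-Ball Bound

**Lemma 3.** *Let $g$ have a log-concave law, let $X=(X_1,\dots,X_l)$ be centred affine functionals of $g$, and let $V\ge0$ be convex. Then*
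$$
-\log E\,e^{-|X|^2-V(g)}\le EV(g)+\tfrac12\sum_i\{1+\log(1+2\,{\rm var}\,X_i)\}.
$$

*Proof.* The function $\Psi(y)=\log E\,e^{-|X-y|^2-V}$ is concave. Let $X'$ be $X$ plus independent $N(0,I/2)$ noise, so that $\Psi(0)\ge E\Psi(X')$. Bound $\Psi(X')$ from below by the Gibbs variational principle, using the conditional law of $g$ given $X'$. This gives $E\Psi(X')\ge-l/2-EV-I(g;X')$. The mutual information is at most $\frac12\sum_i\log(1+2\,{\rm var}\,X_i)$. ∎

## Appendix B. Additional Definitions

Write $h_0=N_0^{-1/d}$ and $h_1=N_1^{-1/d}$, so that $nh_0^{2\alpha}=N_0$ and $nh_1^{2s}=N_1$. Put
$$
\tau=\max(\nu,\eta^s),\qquad \Lambda=\sum_j\lambda_j .
$$
A bar denotes expectation over the data, and $\bar g=\mathbb E\hat g$.

### B.1 Bumps and Approximants

Fix a smooth $B$ supported in $(-1/4,1/4)^d$ with $DB(0)=1$. Let $B_{j,\theta}(x)=\theta^\alpha B\{(x-z_j)/\theta\}$. If $\theta\le h_0$ and the support lies in $\Omega$, then $\|B_{j,\theta}\|_n\asymp1$. If $\theta\le\eta$, then $\|\sum_jB_{j,\theta}\|_H^2\lesssim\theta^{-d}$.

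Smoothing an extension of $g^*\in\mathcal G$ with a kernel of high order gives $f_\theta$ with
$$
\|f_\theta-g^*\|_\infty\lesssim\theta^\alpha,\qquad\|Df_\theta-Dg^*\|_\infty\lesssim\theta^s,\qquad\|f_\theta\|_H^2\lesssim\theta^{-d}.
$$
For $\theta=\min(\eta,h_0)$ and a large constant $C$, the function $f^\circ=f_\theta+C\sum_jB_{j,\theta}$ satisfies
$$
Df^\circ(z_j)\ge2\theta^s,\qquad\|f^\circ\|_H^2+n\|f^\circ-g^*\|^2\lesssim m+N_0. \tag{B1}
$$

### B.2 Weighted Averages

A *weight at scale $\ell$* is a smooth $\zeta:\Omega\to[0,1]$, supported in a fixed compact subset of the open cube, with the following properties:

- $|D\zeta|\lesssim\ell^{-k}$ and $\sum_j\zeta(z_j)\gtrsim m$.
- $Dg^*=0$ on the set $S$ of points within a sufficiently large fixed multiple of $\eta$ of its support.

Write $[a]=\sum_j\zeta(z_j)a_j/\sum_j\zeta(z_j)$.

**Lemma 4.** *For $m\ge N_0$ and $\eta\le\theta\le h_0$,*
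$$
[u]\lesssim\ell^{-k}\|\hat g-g^*\|_{L^2(S)}+\eta^sm^{-1/2}\|\hat g\|_H+\nu^2\Lambda/m, \tag{B2}
$$
$$
M(1+C[\bar u]/\theta^s)\lesssim\theta^{s+d}\bar\Lambda,\qquad M(1+[\bar u]/\nu)\lesssim\nu\bar\Lambda/m\quad(\nu>0), \tag{B3}
$$
$$
\bar\Lambda\lesssim\|g^*\|+nR^{1/2}. \tag{B4}
$$

*Proof.* For (B2), let $\chi$ be the convolution of $k$ copies of the indicator of the unit cube with a smooth compactly supported function. Choose the last factor so that $\int\chi=1$ and the moments of $\chi$ of orders $1,\dots,\lceil r\rceil$ vanish. Put $\tilde\zeta(x)=\sum_j\zeta(z_j)\chi\{(x-z_j)/\eta\}$. Since $D\chi$ is a $k$th difference of a bounded compactly supported function, summation by parts gives $|D\tilde\zeta|\lesssim\ell^{-k}$.

The functional $v\mapsto v(z_j)-m\int v(x)\chi\{(x-z_j)/\eta\}dx$ annihilates polynomials of degree at most $\lceil r\rceil$. By the Bramble–Hilbert lemma (Dupont & Scott, 1980), it is bounded by $C\eta^s$ times the local Sobolev seminorm of order $s+d/2$. The neighbourhoods have bounded overlap, so
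$$
\Big|\frac1m\sum_j\zeta(z_j)D\hat g(z_j)-\int\tilde\zeta\,D\hat g\Big|\lesssim\eta^sm^{-1/2}\|\hat g\|_H .
$$
Finally, $\int\tilde\zeta\,D\hat g=(-1)^k\int(D\tilde\zeta)(\hat g-g^*)$. Lemma 1(a) now gives (B2).

For (B3), apply Lemma 1(c) to $B_{j,\theta}/\|B_{j,\theta}\|_n$. Average over $j$ and over the data, using the convexity of $M$. Each $z_i$ lies in the support of at most $Cm\theta^d$ of these bumps, which gives the first inequality. The second follows by averaging the last claim of Lemma 1(c).

For (B4), the range of the covariance operator of $\Pi$ is dense in $H$, and $H$ embeds in $C^k$. So the range contains a fixed $\psi$ with $D\psi\ge1$. For this function $|\langle\bar g,\psi\rangle_H|\lesssim\|\bar g\|$. Take expectations in Lemma 1(a). ∎

## Appendix C. Proof

### C.1 Proof of the Upper Bound in Theorem 1

The unit ball of $H$ has metric entropy $O(\epsilon^{-d/r})$ in $L^2$. Its image under $D$ has entropy $O(\epsilon^{-d/(r-k)})$ in the uniform norm (Edmunds & Triebel, 1996). Entropy $O(\epsilon^{-2a/(2+a)})$ implies a small-ball exponent $O(\epsilon^{-a})$ (Li & Linde, 1999). Symmetric convex sets are positively correlated under $\Pi$ (Royen, 2014). Hence
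$$
\Pi(A_\theta)\ge e^{-C\theta^{-d}},\qquad A_\theta=\{\|g\|\le\theta^\alpha,\ \|Dg\|_\infty\le\theta^s\}.
$$
Moreover, $\Pi(f+A_\theta)\ge e^{-\|f\|_H^2/2}\,\Pi(A_\theta)$ for $f\in H$ (Kuelbs et al., 1994). We apply Lemma 2 to $d\pi=f(\mathcal C\mid g)\,d\Pi$, and bound $F$ in two ways.

- Take $\theta=\min(\eta,h_0)$. On $f^\circ+A_\theta$, each factor of (1) is at least $1/2$. By (B1), $F\lesssim m+N_0$.
- Take $\theta=h_1$ and $t^2=2\log\{e+m/(n\nu^2)\}$, with $t\nu=0$ if $\nu=0$. Put $f=f_\theta+(C\theta^s+t\nu)x_1^k/k!$. On $f+A_\theta$ we have $Dg>t\nu$, so $-\log f(\mathcal C\mid g)\lesssim me^{-t^2/2}\le n\nu^2$. Thus $F\lesssim N_1+n\nu^2t^2$. ∎

### C.2 Proof of the Lower Bound in Theorem 1

The class $\mathcal G$ contains a Hölder ball around a small multiple of $x_1^k$. The usual minimax bound therefore gives $\sup R\gtrsim N_0/n$. So we may assume $N_0\le\delta m$ for a small constant $\delta$.

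Put $w=\{m/(n\tau^2)\}^{1/(2k)}$. The hypothesis and $m\ge N_0$ give $\tau^{2\alpha/s}\le m/n$, which means $\tau\le w^s$. In particular, $\eta\le w$. We choose a large constant $A$, then a large $K$, and then $\delta$.

**Case 1: $\ell=Kw$ is below a small fixed constant.** Let $\Psi$ be smooth and 1-periodic, with $\Psi^{(k)}\ge-1$ and equality on $[0,1/2]$. Set
$$
f=A\tau x_1^k/k!,\qquad g^*=f+A\tau\ell^k\Psi(x_1/\ell).
$$
Then $Dg^*\ge0$ and $\|g^*\|_{C^\alpha}\lesssim A\tau\ell^{-s}\le AK^{-s}$. So $g^*\in\mathcal G$ and $\|f\|_H\lesssim1$ for large $K$. Also $n\|g^*-f\|^2\le C_{A,K}m$. Since $Dg^*$ vanishes on half of each period and $\eta\le\ell/K$, a weight at scale $\ell$ exists.

Suppose that $nR(g^*)\le\delta m$. Subtract $n\|\hat g-f\|^2$ from both sides of (A1), and use
$$
\langle g^*-\hat g,\hat g-f\rangle\le\|\hat g-g^*\|\,\|g^*-f\|.
$$
Taking expectations and applying (A2) gives, for small $\delta$,
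$$
\mathbb E\|\hat g-f\|_H^2+A\tau\bar\Lambda\le m+C_{A,K}\delta^{1/2}m\le2m .
$$
Now (B2) gives $[\bar u]\le C\tau$, with $C$ independent of $A$. Apply (B3), using its first part with $\theta=\eta$ if $\tau=\eta^s$, and its second part otherwise. We obtain $M(C')\le C'/A$ with $C'$ independent of $A$. This is false for large $A$. Hence $nR(g^*)>\delta m\ge\delta\Delta$.

**Case 2: $w\gtrsim1$.** Now $m\gtrsim n\tau^2$, and so $\eta\lesssim h_1$. Take $g^*=0$ and a fixed weight, and put $t=R(0)^{1/2}$. By (A2) with $f=0$, (B4) and (B2),
$$
\bar\Lambda\lesssim nt,\qquad[\bar u]\lesssim t+\eta^s .
$$
For $\theta=\max(\eta,h_1)\asymp h_1$, (B3) gives $M(C+Ct/\theta^s)\lesssim t/\theta^s$. Hence $t\gtrsim\theta^s$, that is, $nt^2\gtrsim N_1$.

If $\nu\ge\eta^s$, the second part of (B3) gives
$$
\phi(C+Ct/\nu)\lesssim\frac{n\nu^2}m\cdot\frac t\nu .
$$
This forces $t^2\gtrsim\nu^2\log\{e+m/(n\nu^2)\}$. If $\nu<\eta^s$, then, because $x\log(e+m/x)$ is increasing and $m\gtrsim N_1$,
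$$
n\nu^2\log\Big(e+\frac m{n\nu^2}\Big)\le n\eta^{2s}\log\Big(e+\frac m{n\eta^{2s}}\Big)\lesssim N_1 .
$$
In both cases $nR(0)\gtrsim\Delta$. ∎

### C.3 A Constrained Process with Zero Drift

From now on the assumptions of Theorem 2 hold. Then $r=\alpha+1/2$ and $q=r-1=s+1/2$ are positive integers. The *jet* of $g$ at $x$ is $(g(x),\dots,g^{(r-1)}(x))$. Let $\mathbb B$ be the $\sigma$-finite law under which $g^{(r-1)}$ has standard Brownian increments and the jet at $0$ has Lebesgue law. Under $\mathbb B$ the jets form a Markov process.

**Lemma 5.** *There is a log-concave probability law $\rho$ whose density relative to $\mathbb B$ is $f(\mathcal C\mid g)$ times a function of the jets at $0$ and $1$. Under $\rho$, uniformly in $x$ and for $1\le i<r$,*
$$
|Eg(x)|\lesssim m^{-\alpha},\quad{\rm var}\,g(x)\lesssim1,\quad Eg^{(i)}(x)^2\lesssim m^{2(i-\alpha)},\quad{\rm var}\int\psi g'\lesssim m^{-2s-1}\|\psi\|^2 .
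$$

The construction uses a transfer operator, as is done for area-tilted random walks (Ioffe et al., 2015).

*Proof.* **The transfer operator.** Rescale so that the virtual points are the integers. Let $y^{(q-1)}$ be a Brownian motion, with state $S=(y,\dots,y^{(q-1)})$ started from Lebesgue measure. The unit-time transition density $P(S,S')$ is positive, bounded and log-concave, and integrates to one in each variable. For $p>0$ put
$$
\omega_p(y)=\Phi(y/c_0)e^{-py},\qquad T(S,S')=\omega_p(y)^{1/2}P(S,S')\,\omega_p(y')^{1/2}.
$$
This defines a bounded operator on $L^2(\{S:\omega_p(y)>0\})$.

The kernel of $T^q$ is bounded. It is also integrable, because $\omega_p^{1/2}$ is bounded and integrable and the law of $(y(0),\dots,y(q-1))$ is a multiple of Lebesgue measure. So $T^q$ is Hilbert–Schmidt.

We apply Jentzsch's theorem for a strictly positive kernel with a compact power (Schaefer, 1974, Theorem V.6.6). The spectral radius $\kappa(p)>0$ is a simple eigenvalue, and the rest of the spectrum lies in a smaller disc. There are positive left and right eigenfunctions $e_L,e_R$, which we normalize by $\int e_Le_R=1$. They are limits of normalized iterates of a log-concave function. Hence they are log-concave and decay exponentially.

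On $[0,L]$, the density
$$
\kappa^{-L}\,(e_L\omega_p^{1/2})\{S(0)\}\prod_{0<j<L}\omega_p\{y(j)\}\;(e_R\omega_p^{1/2})\{S(L)\}
$$
defines a log-concave law for $y$. These laws are consistent and stationary under integer shifts. By the spectral gap, covariances between states at integer times decay exponentially. Given those states, $y$ is on each unit interval a linear function of the two end states plus an independent Gaussian bridge. Therefore
$$
E|S(t)|^2\lesssim1,\qquad|{\rm cov}\{y(t),y(t')\}|\lesssim e^{-c|t-t'|}. \tag{C1}
$$

**The mean is constant.** Adding to $y$ a test function $\psi$ that vanishes at the integers does not change the density above. The Cameron–Martin formula then gives $\int\psi^{(2q)}Ey=0$. So the $2q$th derivative of the periodic function $Ey$ is a multiple of $\sum_j\delta_j$. Its integral over a period vanishes, so the multiple is zero. Thus $Ey(t)$ is a constant $a(p)$.

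The operator $T$ is analytic in $p$, and perturbation of a simple isolated eigenvalue gives $a=-(\log\kappa)'$. Moreover $\log\kappa$ is convex, being a limit of normalized logarithms of Laplace transforms. So $a$ is continuous and nonincreasing.

**Choice of $p$.** Let $\beta(t)=\sum_{l\ne0}(2\pi l)^{-2q}e^{2\pi ilt}$. It has average zero, $\beta(0)>0$, and
$$
(-1)^q\beta^{(2q)}=\sum_j\delta_j-1 .
$$
We claim that $a(p)=p\beta(0)$ for some $p$. It suffices that $a(p)$ be bounded below by a positive constant for small $p$. This is clear if $c_0=0$, since then $y(j)>0$. If $c_0>0$, write
$$
\omega_p(y)=e^{p^2c_0^2/2}\,\tilde\omega_p(y+pc_0^2),\qquad\tilde\omega_p(y)=E\big[e^{-p(y+c_0\varepsilon)}1\{y+c_0\varepsilon>0\}\big].
$$
Translating the weight does not change the spectral radius. The logarithm of the spectral radius for $\tilde\omega_p$ is convex and nonincreasing, and tends to $-\infty$ because $\sup\tilde\omega_p\to0$. Hence $a(p)\ge c-pc_0^2$ for small $p$, which proves the claim. The resulting $p$ depends only on $q$ and $c_0$.

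**Definition of $\rho$.** Put $v=y+p\{\beta-\beta(0)\}$. Then $v(j)=y(j)$ at the integers, and $Ev=p\beta$. Let $g'(x)=m^{-s}v(mx+1/2)$, with $g(0)$ an independent standard normal variable.

On $[1/2,m+1/2]$, the shift from $y$ to $v$ contributes a constant multiple of $\exp(p\int\beta^{(q)}dv^{(q-1)})$ to the density. Integration by parts gives
$$
\int\beta^{(q)}\,dv^{(q-1)}=\sum_{j=1}^mv(j)-\int v+\text{terms in the two end states}.
$$
The sum cancels the factors $e^{-pv(j)}$ in $\omega_p$, and $\int v=m^\alpha\{g(1)-g(0)\}$. So the density has the stated form. The moment bounds follow from (C1) and the zero average of $\beta$. ∎

### C.4 Proof of Theorem 2

After a change of units for $g$, the Matérn norm is
$$
\|g\|_H^2=\int(g^{(r)})^2+\sum_{i<r}a_i\int(g^{(i)})^2+\text{nonnegative quadratic forms in the jets at $0$ and $1$},
$$
with $a_i\ge0$. So $\Pi$ is obtained from $\mathbb B$ by reweighting with the exponential of minus one half of the lower-order terms. Let $Q_I(g)=\sum_{i<r}a_i\int_I(g^{(i)})^2$.

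We write the proof for a plateau of height zero. For another height, translate $g$ in Steps 3–5; this changes the bounds on $Q_I$ only by constants. Put
$$
w=(m^{2\alpha-1}/n)^{1/2}.
$$
The middle rate is $nR_J\asymp1/w$. For $m\ge N_0$ we have $w\ge h_0\ge1/m$.

Let $H_0=\{\psi\in H:\psi'(z_j)=0\text{ for all }j\}$. Moving in these directions does not affect (1). For $m\ge N_0$, take a smooth compactly supported $\Psi$ equal to one near $0$, take $\ell=Kw$ with $K$ a large constant, and define
$$
\psi_a(x)=\Psi\Big(\frac{x-a}\ell\Big)-\frac1{m\ell}\sum_j\Psi'\Big(\frac{z_j-a}\ell\Big)B\{m(x-z_j)\}.
$$
When its support lies in $(0,1)$,
$$
\psi_a\in H_0,\qquad\|\psi_a\|^2\asymp w,\qquad\|\psi_a\|_H^2\lesssim\ell(\ell^{-2r}+m^{2r-2}\ell^{-2})\lesssim nw. \tag{C2}
$$
If $a$ is a multiple of $1/m$, the jet of $\psi_a$ at $a$ is $(1,0,\dots,0)$.

**Step 1. Lower bounds in the first two ranges.** Given all $g'(z_j)$, the posterior is Gaussian with Cameron–Martin space $(H_0,\|\cdot\|_n)$. Hence $R_J\ge\sum_i\|\psi_i\|^2/\|\psi_i\|_n^2$ for any functions $\psi_i\in H_0$ with disjoint supports in $J$.

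If $m\le N_0$, use order $N_0$ bumps of width $\asymp h_0$ placed between the virtual points. This gives $nR_J\gtrsim N_0$, and Theorem 1 gives the matching upper bound. In the middle range, use order $1/w$ of the functions $\psi_a$. This gives $nR_J\gtrsim1/w$.

**Step 2. The last range.** Theorem 1 gives $R\lesssim N_1/n=h_1^{2s}$, which is the required upper bound. By (B4), $\bar\Lambda\lesssim h_1^{-s-1}$.

Let $\theta=\delta h_1$ and $m\ge1/\theta$, and take a fixed weight supported in the interior of $J$. By (A2) with $f^\circ$ and by (B2), $[\bar u]\lesssim R_J^{1/2}+\theta^s$. If $R_J\le\theta^{2s}$, then (B3) gives $M(C)\le C\delta^{s+1}$. This is false for a small constant $\delta$. Hence $R_J\gtrsim h_1^{2s}$.

It remains to prove the upper bound in the middle range, where $w\to0$ and $m\le n$.

**Step 3. Prior mass given the boundary jets.** Let $I\supset J$ be an interval inside a fixed compact subset of the plateau, with endpoints that are multiples of $1/m$. Let $\sigma(g)\in\mathbb R^{2r}$ list the normalized jets at its two endpoints $a$:
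$$
(nw)^{1/2}g(a),\qquad m^{\alpha-i}g^{(i)}(a)\quad(1\le i<r).
$$
Let $\pi_\sigma$ be the bridge of $\mathbb B$ on $I$ with these jets, reweighted by the factors of (1) in $I$ and normalized. The Markov property gives two facts:

- Under $\rho$, the law of $g|_I$ given $\sigma$ is $\pi_\sigma$.
- Under the CGP posterior, it is the posterior of $e^{-Q_I/2}\pi_\sigma$ given the data on $I$.

We claim that, for almost every $\sigma$,
$$
F(\sigma):=-\log\int\exp\Big\{-\frac n2\int_Ig^2-\frac12Q_I(g)\Big\}d\pi_\sigma\lesssim\frac1w+\log n+|\sigma|^2. \tag{C3}
$$

There is a linear map $x\mapsto\psi^x$ from $\mathbb R^{2r}$ into the smooth functions in $H_0$ with compact support in $(0,1)$, such that $\sigma(\psi^x)=x$ and $\|\psi^x\|_n\lesssim|x|$. For the two coordinates of order zero, use $(nw)^{-1/2}\psi_a$ and (C2). For the others, use functions $m^{-\alpha}\Psi_i\{m(\cdot-a)\}$ supported between virtual points.

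Decompose $\mathbb B$ along these directions. The density of $\rho$ is invariant under adding $\psi^x$. So under $\rho$ we have $g=g^\perp+\psi^\xi$, where $\xi$ is centred normal, has bounded precision matrix, and is independent of $g^\perp$. Write $\gamma$ for the density of $\xi$, and $\sigma^\perp=\sigma(g^\perp)$.

Conditioning on $\sigma(g)=\sigma$ sets $\xi=\sigma-\sigma^\perp$. It reweights $g^\perp$ by $\gamma(\sigma-\sigma^\perp)/E\gamma(\sigma-\sigma^\perp)$, and the denominator is at most $\gamma(0)$. Therefore
$$
e^{-F(\sigma)}\ge e^{-C-C|\sigma|^2}\,E\exp\big[-C\{|\sigma^\perp|^2+n\|g^\perp\|^2+Q_\Omega(g^\perp)\}\big].
$$

The law of $g^\perp$ is log-concave. Its linear functionals have the same means as those of $g$, and no larger variances. Lemma 5 gives the following bounds.

- $n\|Eg^\perp\|^2\lesssim nm^{-2\alpha}\le1/w$, and $|E\sigma^\perp|\lesssim1$.
- The two coordinates of $\sigma^\perp$ of order zero, and $\sqrt n\int g^\perp$, have variance $O(n)$.
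- The other coordinates of $\sigma^\perp$ have bounded variance, and $EQ_\Omega(g^\perp)\lesssim1$.
- For $i\ge1$, integration by parts shows that $\sqrt n\int g^\perp(x)\cos(\pi ix)\,dx$ has variance $O\{(wi)^{-2}\}$.

Split off the means and apply Lemma 3. Take $X$ to be a constant multiple of the centred versions of the three variables in the second item and of the cosine coefficients with $1\le i\le1/w$. The remaining terms form $V$, with $EV\lesssim1/w$. Since $\sum_{i\le1/w}\log\{1+C(wi)^{-2}\}\lesssim1/w$, this proves (C3).

**Step 4. The error inside is controlled by the jets.** Let $I_0$ be the smallest such interval containing $J$. Let $I_i$ be $I_0$ enlarged by $i$ cells on each side, for $i\le i^*\asymp m$. We choose $i^*$ so that all these intervals lie in a fixed compact subset of the plateau. Put
$$
\mathcal E_i=nE_{\rm post}\int_{I_i}g^2 .
$$
Let $L_i(\sigma)$ be the same quantity given $\sigma$, and let $F_i$ be the function in (C3) for $I_i$. By Lemma 2, $V_i(\sigma)=\{L_i(\sigma)-12F_i(\sigma)\}/8$ satisfies $\mathbb Ee^{V_i(\sigma)}\le1$ for each fixed $\sigma$. Let $\mathcal N$ be the standard normal law on $\mathbb R^{2r}$, and put
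$$
\Gamma=\log\Big(1+\sum_i\int e^{V_i}d\mathcal N\Big).
$$
Then $\mathbb E\Gamma\lesssim\log n$.

The posterior also splits along the directions $\psi^x$, with an independent normal component of bounded precision. So the posterior density of $\sigma$ is bounded by a constant. Its divergence from $\mathcal N$ is therefore at most $C+E_{\rm post}|\sigma|^2/2$. The Gibbs variational principle gives $E_{\rm post}V_i\le C+E_{\rm post}|\sigma|^2/2+\Gamma$. With (C3), simultaneously for all $i$,
$$
\mathcal E_i\lesssim1/w+\log n+\Gamma+E_{\rm post}|\sigma_{I_i}|^2. \tag{C4}
$$

**Step 5. At least half of the jets are controlled by the adjacent cells.** Put
$$
\Theta=1+m^{-1}\big(\|\hat g\|_H^2+n\|\hat g-g^*\|^2+\nu^2|\lambda|^2\big).
$$
By (A2) and (B1), $\mathbb E\Theta\lesssim1$. Use (B2) with a fixed weight equal to one on a neighbourhood $I'$ of $I_{i^*}$. Since $m/n=m^{-2s}w^2$ and $u_j\ge0$,
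$$
\sum_{z_j\in I'}m^su_j\lesssim m\,\Theta^{1/2}. \tag{C5}
$$

Let $a$ be an endpoint of $I_i$, and let $A$ be the adjacent cell outside $I_i$. Consider the functionals
$$
m^{\alpha-l}g^{(l)}(a)\quad(1\le l<r),\qquad m^\alpha\Big\{g(a)-m\int_Ag\Big\}. \tag{C6}
$$
Each vanishes on constants. By polynomial interpolation, each is a bounded linear combination of $q$ neighbouring values $m^sg'(z_j)$, plus a remainder that annihilates polynomials of degree below $r$.

On $H$ the squared remainder is at most $C\int_{|x-a|\le C/m}(g^{(r)})^2$. So its posterior variance is bounded, and its squared posterior mean is at most this integral for $\hat g$.

Next, $m^sg'(z_j)=m^sU_j-c_0\varepsilon_j$. A nonnegative log-concave variable satisfies $E_{\rm post}U_j^2\le2u_j^2$. Also $E_{\rm post}\varepsilon_j^2\le1+\nu^2\lambda_j^2$. Hence the posterior second moments of (C6) are at most a constant times
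$$
1+\int_{|x-a|\le C/m}(\hat g^{(r)})^2+\sum_{|z_j-a|\le C/m}\{\nu^2\lambda_j^2+(m^su_j)^2\}.
$$

Apply Markov's inequality over $i$, using the definition of $\Theta$ and (C5). For at least half of the indices $i<i^*$, the last display is $O(\Theta)$ at both endpoints. Call these indices good. Since $nwm^{-2\alpha}=1/(mw)\le1$, a good index satisfies
$$
E_{\rm post}|\sigma_{I_i}|^2\lesssim\Theta+mw(\mathcal E_{i+1}-\mathcal E_i). \tag{C7}
$$

**Step 6. Iteration.** We finish with the hole-filling argument of Widman (1971). Put $G=C(1/w+\log n+\Gamma+\Theta)$. By (C4) and (C7), at each good index
$$
\mathcal E_{i+1}-G\ge\Big(1+\frac1{Cmw}\Big)(\mathcal E_i-G).
$$
The sequence $\mathcal E_i$ is nondecreasing, there are at least $cm$ good indices, and $mw\ge1$. Therefore $\mathcal E_0\le G+e^{-c'/w}\mathcal E_{i^*}$. Theorem 1 gives $\mathbb E\,\mathcal E_{i^*}\lesssim m$, and so
$$
nR_J\lesssim1/w+\log n+me^{-c'/w}.
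$$
In the middle range, $w\le c_1^{\alpha-1/2}/\log n$. For small $c_1$ the last two terms are $O(1/w)$, which matches Step 1. ∎
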